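# The Vertical and Horizontal Quotients of a Continuous Convex Function Agree up to a Change of Variable

Claude

*Autonomous unpublished manuscript*

Oustry proved that the horizontal and vertical second-order quotients of a convex function satisfy the same growth bounds and have the same extreme directional limits. We prove that they are the same function in different coordinates. For a continuous convex function on a normed space, the vertical quotient is the horizontal one composed with a direction-preserving homeomorphism, apart from the rays on which both vanish identically. This homeomorphism is locally Hölder of exponent 1/2, and we locate it within a factor 2; both numbers are optimal. The square can be replaced by another gauge exactly when that gauge is differentiable and strictly convex. We then compare the limits along moving directions, and we find the sharp relation between the lower limits of the two quotients maximized over all directions. Finally we compute the optimal growth bounds of the maximum eigenvalue function.

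Keywords: Convex analysis, approximate subdifferential, second-order growth, change of variable, maximum eigenvalue

## 1. Introduction

Let $f$ be a continuous convex function from a real normed space $X\neq\{0\}$ to $\mathbb R$, and fix $x\in X$. For $h,d\in X$ and $\varepsilon\ge0$ put
$$R(h):=f(x+h)-f(x)-f'(x;h),\qquad v(d,\varepsilon):=f'_\varepsilon(x;d)-f'(x;d).$$
In the terminology of Lemaréchal and Zowe [9], the second-order behaviour of $f$ at $x$ can be measured by

- the *horizontal quotient*
$$H(h):=\frac{2R(h)}{\|h\|^2},\qquad h\ne0,\tag{1.1}$$
- the *vertical quotient*
$$V(d,\varepsilon):=\frac{v(d,\varepsilon)^2}{2\varepsilon},\qquad \|d\|=1,\ \varepsilon>0.\tag{1.2}$$

For $X=\mathbb R^m$, Oustry [11, Theorem 3.1] showed that $H\le C$ near $0$ if and only if $V\le C$ for small $\varepsilon$, uniformly in $d$. He obtained the analogous statement for uniform lower bounds with an arbitrarily small loss in the constant [11, Theorem 3.8]. He also showed that, along a fixed direction, the quotients have the same upper limit and the same lower limit [11, Theorem 4.1]; see [6] and [13] for earlier directional results.

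Growth bounds have also been transferred to the conjugate function [2], [8], treated with general moduli in Banach spaces [3], [15], and related to metric subregularity and calmness of the subdifferential [1]. These results carry an inequality or a limit from one object to another.

Our main result, Theorem 3.1, is an identity. Leave aside the directions in which $H$ and $V$ both vanish identically. Then there is a homeomorphism $(d,\varepsilon)\mapsto\tau(d,\varepsilon)d$ onto $\{R>0\}$, with $\tau$ increasing in $\varepsilon$, such that
$$V(d,\varepsilon)=H(\tau(d,\varepsilon)d)\quad\text{and}\quad \frac\varepsilon4<R(\tau(d,\varepsilon)d)<4\varepsilon\qquad\text{for all }\varepsilon>0.\tag{1.3}$$
No smoothness, strict convexity or growth of $f$ is assumed. The equivalences of [11] just quoted follow from (1.3), without loss in the constants. The identity also gives information that bounds and limits do not contain. For instance, on corresponding intervals of a ray the two quotients have the same total variation, and they take each value the same number of times.

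Two classical ideas enter the proof. One is the substitution $u=1/t$, which makes the approximate difference quotient convex [7, § XI.2]. The other is the observation from plane geometry that crossings of two convex curves go together with common tangents. Here these pairings must be made for a whole family of curves, through corners, segments and accumulating crossings, and continuously in the direction. We are not aware of an earlier statement of the resulting identity.

Section 2 collects the one-dimensional tools. In § 3 we prove the identity for general gauges, characterize the gauges for which it holds, and derive the growth conditions. Section 4 concerns limits. It treats moving directions, which the conclusion of [11] identifies as a weak point of the vertical approach. It also determines to what extent [11, Theorem 4.1] survives maximization over the directions. Section 5 deals with the maximum eigenvalue function.

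We use the following notation.

- $S$ is the unit sphere of $X$, $B^*$ is the closed unit ball of $X^*$, and $a_+:=\max\{a,0\}$.
- $\partial_\varepsilon f(x):=\{s\in X^*: f(x+h)\ge f(x)+\langle s,h\rangle-\varepsilon\text{ for all }h\}$, and $\partial f(x):=\partial_0f(x)$.
- $f'_\varepsilon(x;\cdot)$ is the support function of $\partial_\varepsilon f(x)$, and $f'(x;\cdot):=f'_0(x;\cdot)$.
- $\Delta_H$ is the Hausdorff distance.
- $t_d:=\sup\{t\ge0:R(td)=0\}$ and $S_+:=\{d\in S:t_d<\infty\}$.
- $\Omega:=\{h:R(h)>0\}=\{td:d\in S_+,\ t>t_d\}$.

## 2. Preliminary results

The sets $\partial_\varepsilon f(x)$ are nonempty, convex and weak* compact, and their support functions satisfy
$$v(d,\varepsilon)=\inf_{t>0}\frac{R(td)+\varepsilon}{t}\tag{2.1}$$
(see [15, § 2.4]). Comparing support functions gives
$$\delta(\varepsilon):=\Delta_H(\partial_\varepsilon f(x),\partial f(x))=\sup_{d\in S}v(d,\varepsilon).\tag{2.2}$$

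The function $R$ is locally Lipschitz on $X$. The function $v$ is locally Lipschitz on $X\times(0,\infty)$: it is concave in $\varepsilon$, and it is Lipschitz in $d$ uniformly for bounded $\varepsilon$ because $\partial_\varepsilon f(x)$ is bounded.

Call *profile* a convex function $r:[0,\infty)\to[0,\infty)$ such that $r(0)=0$ and $r(t)/t\to0$ as $t\downarrow0$. Each $r_d(t):=R(td)$ is a profile. For a profile $r$, and for $t,u>0$ and $\varepsilon\ge0$, set
$$v_r(\varepsilon):=\inf_{t>0}\frac{r(t)+\varepsilon}{t},\qquad \mathcal E_r(t):=\{ts-r(t):s\in\partial r(t)\},$$
$$P_{r,\varepsilon}(u):=u\,r(1/u)+\varepsilon u,\qquad N_{r,t}(\varepsilon):=\varepsilon-t\,v_r(\varepsilon).$$
The set $\mathcal E_r(t)$ is a nonempty compact interval in $[0,\infty)$. The next lemma is standard; part (iii) is the one-dimensional case of [9, Lemma 1.1].

**Lemma 2.1.** *Let $r$ be a profile.*

(i) *The function $v_r$ is continuous, concave and nondecreasing, $v_r(0)=0$, and $v_r(\varepsilon)/\varepsilon$ is nonincreasing. If $r\not\equiv0$, then $v_r>0$ on $(0,\infty)$.*

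(ii) *The function $P_{r,\varepsilon}$ is convex, its infimum is $v_r(\varepsilon)$, and $\partial P_{r,\varepsilon}(1/t)=\varepsilon-\mathcal E_r(t)$.*

(iii) *The function $N_{r,t}$ is convex, its minimum is $-r(t)$, and its set of minimizers is $\mathcal E_r(t)$.*

**Proof.** The function $u\,r(1/u)$ is convex, being a perspective of $r$. Computing its one-sided derivatives gives (ii). Hence $r(t)+\varepsilon\ge t\,v_r(\varepsilon)$, with equality if and only if $\varepsilon\in\mathcal E_r(t)$.

As an infimum of increasing affine functions, $v_r$ is concave, nondecreasing and upper semicontinuous. It is nonnegative and vanishes at $0$. This gives (iii) and the first sentence of (i). If $v_r$ vanishes at some $\varepsilon>0$, the two monotonicity properties force $v_r\equiv0$, and then $r\equiv0$ by (iii). ∎

A *gauge* is a profile $\varphi$ which is positive on $(0,\infty)$ and satisfies $\varphi(t)/t\to\infty$ as $t\to\infty$. It is *regular* if it is differentiable and strictly convex. Given a gauge, write $w_c:=v_{c\varphi}$ for $c\ge0$. Thus $w_0=0$, and $w_c(\varepsilon)=c\,w_1(\varepsilon/c)$ for $c>0$.

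**Lemma 2.2.** *Let $\varphi$ be a gauge.*

(i) *For $\varepsilon>0$, the map $c\mapsto w_c(\varepsilon)$ is an increasing homeomorphism of $[0,\infty)$.*

(ii) *For $c>0$, the function $w_c$ is strictly increasing and $w_c(\varepsilon)/\varepsilon$ is strictly decreasing.*

(iii) *If $\varphi$ is differentiable and $c>0$, then $w_c$ is strictly concave.*

**Proof.** For $c,\varepsilon>0$ the infimum defining $w_c(\varepsilon)$ is attained. This gives all the strict monotonicity assertions. Continuity in $c>0$ follows from that of $w_1$. For each $a>0$,
$$\min\{\varepsilon/a,\ c\varphi(a)/a\}\le w_c(\varepsilon)\le (c\varphi(a)+\varepsilon)/a .$$
Hence $w_c(\varepsilon)$ tends to $0$ as $c\downarrow0$ and to $\infty$ as $c\to\infty$.

For (iii), suppose $w_c$ is affine on an open interval $J$. Take $\varepsilon_0\in J$ and a point $t$ attaining the infimum $w_c(\varepsilon_0)$. The affine majorant $\varepsilon\mapsto(c\varphi(t)+\varepsilon)/t$ touches $w_c$ at $\varepsilon_0$, so it coincides with $w_c$ on $J$. Then $J\subset\mathcal E_{c\varphi}(t)$, which is a singleton. This is a contradiction. ∎

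The following lemma will be applied once horizontally and once vertically.

**Lemma 2.3.** *Let $F$ and $G$ be finite convex functions on $(0,\infty)$ with the same finite infimum, and let $G$ be strictly convex. Then $\max\{F,G\}$ has at most one minimizer. A point $z$ is a minimizer if and only if*
$$F(z)=G(z)\quad\text{and}\quad 0\in\operatorname{conv}(\partial F(z)\cup\partial G(z)).\tag{2.3}$$

**Proof.** Let $z$ be a minimizer. If $F(z)>G(z)$, then $z$ minimizes $F$ locally, hence globally, and $F(z)=\inf G\le G(z)$, which is absurd. The case $G(z)>F(z)$ is excluded in the same way. So $F=G$ at every minimizer, and (2.3) is the usual optimality condition for a maximum of two convex functions. The minimizers form an interval on which $G$ is constant, so there is at most one. ∎

We shall also use the continuity of minimizers. Suppose finite convex functions $M_k$ on $(0,\infty)$ converge pointwise to a function $M$ with a unique minimizer $z$. Then any minimizers of $M_k$ converge to $z$. Indeed, for each small $\eta>0$ we eventually have $M_k(z\pm\eta)>M_k(z)$.

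## 3. Vertical and horizontal growth

Let $\varphi$ be a gauge. We define
$$H_\varphi(h):=\frac{R(h)}{\varphi(\|h\|)},\qquad V_\varphi(d,\varepsilon):=\text{the unique }c\ge0\text{ such that }w_c(\varepsilon)=v(d,\varepsilon).$$
Each quotient is the coefficient $c$ for which $c\varphi$ reproduces the observed value.

For $\varphi(t)=t^2/2$ we have $w_c(\varepsilon)=\sqrt{2c\varepsilon}$, and we recover (1.1) and (1.2). For $\varphi(t)=t^\beta/\beta$ with $\beta>1$ and $1/\beta+1/\beta'=1$, we obtain
$$V_\varphi(d,\varepsilon)=\frac{v(d,\varepsilon)^\beta}{(\beta'\varepsilon)^{\beta-1}}.$$

If $d\in S\setminus S_+$, both quotients vanish identically in the direction $d$. On $S_+\times(0,\infty)$ the function $V_\varphi$ is positive. It is also continuous there, because the inequalities $w_{c_1}(\varepsilon)<v(d,\varepsilon)<w_{c_2}(\varepsilon)$ persist under small changes of $(d,\varepsilon)$.

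### 3.1. The change of variable

**Theorem 3.1.** *Let $\varphi$ be a regular gauge. There is a homeomorphism*
$$\Phi:S_+\times(0,\infty)\to\Omega,\qquad \Phi(d,\varepsilon)=\tau(d,\varepsilon)\,d,$$
*such that $\tau(d,\cdot)$ increases strictly from $t_d$ to $\infty$ and*
$$V_\varphi=H_\varphi\circ\Phi.\tag{3.1}$$
*Moreover,*
$$\max\{\varepsilon,\ R(\Phi(d,\varepsilon))\}<\tau(d,\varepsilon)\,v(d,\varepsilon).\tag{3.2}$$

**Proof.** Fix $d\in S_+$ and write $r=r_d$. Say that $t>0$ and $\varepsilon>0$ are *matched* if, for some $c>0$, the profile $q=c\varphi$ satisfies
$$r(t)=q(t),\qquad v_r(\varepsilon)=v_q(\varepsilon),\qquad \varepsilon\in\operatorname{conv}\big(\mathcal E_r(t)\cup\mathcal E_q(t)\big).\tag{3.3}$$
The first two conditions say that $H_\varphi(td)=c=V_\varphi(d,\varepsilon)$. In particular they imply $t>t_d$.

*Step 1: each $\varepsilon>0$ is matched with exactly one $t$.* Necessarily $c=V_\varphi(d,\varepsilon)$, and with this choice $P_{r,\varepsilon}$ and $P_{q,\varepsilon}$ have the same infimum. The function $P_{q,\varepsilon}$ is strictly convex, since $\varphi$ would otherwise be affine on an interval. It tends to $\infty$ at both ends of $(0,\infty)$. Therefore
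$$\max\{P_{r,\varepsilon},P_{q,\varepsilon}\}\tag{3.4}$$
has a minimizer, which is unique by Lemma 2.3. By Lemma 2.1(ii), condition (2.3) at $u=1/t$ consists of the first and third conditions of (3.3). Thus the only $t$ matched with $\varepsilon$ is the reciprocal of this minimizer. We call it $\tau(d,\varepsilon)$.

*Step 2: each $t>t_d$ is matched with exactly one $\varepsilon$.* Necessarily $c=H_\varphi(td)$, and with this choice $N_{r,t}$ and $N_{q,t}$ have the same minimum $-r(t)<0$. Both functions are convex and vanish at $0$, so both are negative for small $\varepsilon>0$. The function $N_{q,t}$ is strictly convex by Lemma 2.2(iii). It tends to $\infty$ with $\varepsilon$, since $v_q(\varepsilon)\le(q(2t)+\varepsilon)/(2t)$. Therefore
$$\max\{N_{r,t},N_{q,t}\}\tag{3.5}$$
attains a negative minimum in $(0,\infty)$, at a unique point by Lemma 2.3.

The first condition of (2.3) now reads $v_r(\varepsilon)=v_q(\varepsilon)$. The second fails exactly when $\partial N_{r,t}(\varepsilon)$ and $\partial N_{q,t}(\varepsilon)$ both lie in $(0,\infty)$ or both lie in $(-\infty,0)$. This means that $\varepsilon$ is strictly to the right of both sets of minimizers, or strictly to the left of both. By Lemma 2.1(iii), these sets are $\mathcal E_r(t)$ and $\mathcal E_q(t)$. So (2.3) consists of the second and third conditions of (3.3), and the minimizer of (3.5) is the only $\varepsilon$ matched with $t$.

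Steps 1 and 2 show that $\Phi$ is a bijection satisfying (3.1).

*Step 3: continuity.* Suppose $(d_k,\varepsilon_k)\to(d,\varepsilon)$ in $S_+\times(0,\infty)$. By continuity of $R$ and $V_\varphi$, the corresponding functions (3.4) converge pointwise. Their minimizers therefore converge, and $\Phi$ is continuous.

Suppose $t_kd_k\to td$ in $\Omega$, with $d_k,d\in S$. By continuity of $v$, of $H_\varphi$ and of $c\mapsto w_c(\varepsilon)$, the functions (3.5) converge pointwise. Hence $\Phi^{-1}$ is continuous.

*Step 4: the estimate and monotonicity.* Let $t$ and $\varepsilon$ be matched. The minimum of (3.5) is $\varepsilon-t\,v_r(\varepsilon)$ and is negative, so $\varepsilon<t\,v_r(\varepsilon)$.

By (3.3), there are $g\in\{r,q\}$ and $e\in\mathcal E_g(t)$ with $e\le\varepsilon$. We have $t\,v_g(e)-e=g(t)>0$, so $e>0$. Consequently
$$r(t)=g(t)<t\,v_g(e)\le t\,v_g(\varepsilon)=t\,v_r(\varepsilon),$$
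which completes (3.2).

Finally, $\tau(d,\cdot)$ is a homeomorphism between intervals, hence strictly monotone. If it were decreasing, it would tend to $\infty$ as $\varepsilon\downarrow0$. But (3.2) gives $r(\tau)/\tau<v_r(\varepsilon)\to0$, whereas $r(t)/t$ is nondecreasing and positive for large $t$. So $\tau(d,\cdot)$ is increasing. ∎

Both assumptions on the gauge are necessary.

**Proposition 3.2.** *Let $\varphi$ be a gauge which is not regular. There is a finite convex function on $\mathbb R$ such that, at $x=0$ and for $d=1\in S_+$, no homeomorphism $\tau:(0,\infty)\to(t_d,\infty)$ satisfies $V_\varphi(d,\varepsilon)=H_\varphi(\tau(\varepsilon))$ for all $\varepsilon$.*

**Proof.** We take $f(t)=r(|t|)$ for a suitable profile $r$. It suffices to make one quotient constant on some interval and the other constant on no interval of its domain.

Suppose first that $\varphi(t)=st-e$ on an interval $J\subset(0,\infty)$. Then $s,e>0$. Take $r(t)=(st-e)_+$. We have $H_\varphi=1$ on $J$, and $v_r(\varepsilon)=s\min\{1,\varepsilon/e\}$. By Lemma 2.2(ii), $v_r$ coincides with no $w_c$ on an interval. So $V_\varphi$ is constant on no interval.

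Suppose next that $\varphi$ is strictly convex and not differentiable at $a>0$. Let $r$ be the maximum of $0$ and the two one-sided tangents to $\varphi$ at $a$. By Lemma 2.1(iii), $v_r=v_\varphi$ on the nontrivial interval $\mathcal E_r(a)=\mathcal E_\varphi(a)$, so $V_\varphi=1$ there. Since $r$ is piecewise affine, $r/\varphi$ is constant on no subinterval of $(t_d,\infty)$. ∎

### 3.2. Size and regularity in the quadratic case

From now on $\varphi(t)=t^2/2$, and $\Phi$ is the map constructed above.

**Theorem 3.3.** *For $d\in S_+$ and $\varepsilon>0$, put $T:=2\varepsilon/v(d,\varepsilon)$. Then*
$$\frac\varepsilon4<R(\Phi(d,\varepsilon))<4\varepsilon,\qquad\text{equivalently}\qquad \frac T2<\tau(d,\varepsilon)<2T.\tag{3.6}$$
*Both $\Phi$ and $\Phi^{-1}$ are locally Hölder of exponent $1/2$.*

**Proof.** Write $c=V(d,\varepsilon)$ and $R=R(\tau d)$. Then $v=\sqrt{2c\varepsilon}$ and $R=c\tau^2/2$, so
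$$\tau v=2\sqrt{\varepsilon R},\qquad y:=\tau/T=\sqrt{R/\varepsilon}.$$
Thus (3.2) is exactly (3.6).

Steps 1–3 of the preceding proof use only the profile $r_d$ and the continuity of the data. They therefore apply to all $d$ in the open set $\{d\in X:r_d\not\equiv0\}$, with $c=v(d,\varepsilon)^2/(2\varepsilon)$ in Step 1 and $c=2R(td)/t^2$ in Step 2. This allows us to work on convex neighbourhoods.

Let $m(d,\varepsilon)$ and $n(d,t)$ be the minimum values of (3.4) and (3.5). Both are locally Lipschitz. Indeed, the minimizers stay locally in a small compact interval, on which the objective is uniformly Lipschitz in the parameters. At a matched pair, $m=(R+\varepsilon)/\tau$ and $n=\varepsilon-\tau v$. Hence
$$\big(y^{1/2}-y^{-1/2}\big)^2=2\Big(\frac mv-1\Big),\qquad (y^{-1}-1)^2=1+\frac nR.\tag{3.7}$$

A continuous real function $g$ on a convex set is Hölder of exponent $1/2$ whenever $g^2$ is Lipschitz. To see this, use $|g(a)-g(b)|^2\le|g(a)^2-g(b)^2|$ when $g(a)$ and $g(b)$ have the same sign. Otherwise, pass through a zero of $g$ on the segment $[a,b]$.

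By (3.7), $y$ is therefore locally Hölder of exponent $1/2$, both as a function of $(d,\varepsilon)$ and as a function of $(d,t)$. We conclude with $\tau=yT$ and $\varepsilon=R/y^2$. ∎

No other choice of $\Phi$ improves the constants or the exponent in general. Take $f(t)=(t-1)_+$ on $\mathbb R$, with $x=0$ and $d=1$. Then
$$H(t)=\frac{2(t-1)}{t^2}\quad(t>1),\qquad V(1,\varepsilon)=\tfrac12\min\{\varepsilon,1/\varepsilon\}.$$
Both functions increase strictly and then decrease strictly. So the only increasing homeomorphism satisfying (3.1) is
$$\tau(\varepsilon)=\frac{2}{1+\sqrt{1-\varepsilon}}\quad(\varepsilon\le1),\qquad \tau(\varepsilon)=\frac2{1-\sqrt{1-1/\varepsilon}}\quad(\varepsilon\ge1).$$
The ratio $R(\tau(\varepsilon))/\varepsilon$ tends to $1/4$ as $\varepsilon\downarrow0$ and to $4$ as $\varepsilon\to\infty$. At $\varepsilon=1$, the function $\tau$ is not Hölder of any exponent greater than $1/2$.

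### 3.3. Growth conditions

We now recover the growth equivalences of [11], with radii which depend neither on $f$ nor on $d$. Parts (a) and (d) below use the arguments of [11]. Parts (b) and (c) are read off from the identity; estimates of this type are known for conjugate functions [2], [8].

**Corollary 3.4.** *Let $d\in S$ and $c,\rho,\bar\varepsilon>0$.*

(a) *If $H(td)\le c$ for $0<t\le\rho$, then $V(d,\varepsilon)\le c$ for $0<\varepsilon\le c\rho^2/2$.*

(b) *If $V(d,\varepsilon)\le c$ for $0<\varepsilon\le\bar\varepsilon$, then $H(td)\le c$ for $0<t\le\sqrt{\bar\varepsilon/(2c)}$.*

(c) *If $H(td)\ge c$ for $0<t\le\rho$, then $V(d,\varepsilon)\ge c$ for $0<\varepsilon\le c\rho^2/8$.*

(d) *If $V(d,\varepsilon)\ge c$ for $0<\varepsilon\le\bar\varepsilon$, then $H(td)\ge c$ for $0<t\le\sqrt{2\bar\varepsilon/c}$.*

**Proof.** Taking $\varepsilon=ct^2/2$ in (2.1) gives
$$H(td)+c\ge2\sqrt{c\,V(d,ct^2/2)},\tag{3.8}$$
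which proves (a) and (d).

For (b), suppose $H(td)>c$ with $t^2\le\bar\varepsilon/(2c)$. Write $t=\tau(d,\varepsilon)$. Then $V(d,\varepsilon)>c$, so $\varepsilon>\bar\varepsilon$ and $\tau(d,\bar\varepsilon)<t$. By (3.1) and (3.6), $V(d,\bar\varepsilon)>\bar\varepsilon/(2t^2)\ge c$, a contradiction.

For (c), write $\rho=\tau(d,\varepsilon_1)$. By (3.6), $\varepsilon_1>R(\rho d)/4\ge c\rho^2/8$. Thus $\tau(d,\varepsilon)<\rho$ whenever $\varepsilon\le c\rho^2/8$, and (3.1) applies. ∎

In particular, the loss in [11, Theorem 3.8] is unnecessary. If $H(h)\ge c$ for $0<\|h\|\le\rho$, then
$$\partial_\varepsilon f(x)\supset\partial f(x)+\sqrt{2c\varepsilon}\,B^*\qquad\text{for }0\le\varepsilon\le c\rho^2/8.$$

## 4. Vertical and horizontal limits

We consider in turn a fixed direction, moving directions, and the supremum over all directions.

### 4.1. A fixed direction

If $t_d>0$, then $H(td)=0$ for small $t$, and $V(d,\varepsilon)\to0$ by (2.1). In the remaining case, the identity transfers the whole manner of convergence or oscillation.

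**Corollary 4.1.** *Let $d\in S$ with $t_d=0$.*

(i) *For every $\bar\varepsilon>0$, the function $V(d,\cdot)$ on $(0,\bar\varepsilon]$ and the function $t\mapsto H(td)$ on $(0,\tau(d,\bar\varepsilon)]$ have the same total variation. They take each value the same number of times, and one is monotone if and only if the other is.*

(ii) *Suppose $H(td)\to c\in(0,\infty)$ as $t\downarrow0$. Then $\tau(d,\varepsilon)\sim\sqrt{2\varepsilon/c}$. For every $\alpha>0$, the ratios*
$$\frac{H(td)-c}{t^\alpha}\qquad\text{and}\qquad\frac{V(d,\varepsilon)-c}{(2\varepsilon/c)^{\alpha/2}}$$
*have the same cluster values in $[-\infty,\infty]$ as $t\downarrow0$ and $\varepsilon\downarrow0$.*

**Proof.** Part (i) follows from (3.1). In (ii), the convex functions $s\mapsto r_d(ts)/t^2$ converge pointwise to $cs^2/2$ as $t\downarrow0$. Their one-sided derivatives at $s=1$ therefore converge to $c$ [12, Theorem 24.5]. Hence both endpoints of $t^{-2}\mathcal E_{r_d}(t)$ tend to $c/2$.

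In (3.3), $q$ is quadratic, so $\mathcal E_q(t)=\{q(t)\}=\{r_d(t)\}$. The third condition of (3.3) now gives $\varepsilon/\tau(d,\varepsilon)^2\to c/2$. The last assertion follows from (3.1). ∎

### 4.2. Moving directions

Since $\Phi$ is a homeomorphism, any continuous curve in $\Omega$ tending to $0$ corresponds to a continuous curve in $S_+\times(0,\infty)$ with the same directions and the same values of the quotient. Along the latter, $\varepsilon\to0$ by (3.6). The next result also covers the degenerate directions.

**Theorem 4.2.** *Let $(d_k)$ be any sequence in $S$. For each sequence of positive numbers $t_k\to0$, there is a sequence of positive numbers $\varepsilon_k\to0$ such that*
$$H(t_kd_k)-V(d_k,\varepsilon_k)\to0.\tag{4.1}$$
*Conversely, for each such sequence $(\varepsilon_k)$, there is such a sequence $(t_k)$ satisfying (4.1).*

**Proof.** Let $(t_k)$ be given. If $R(t_kd_k)>0$, take the $\varepsilon_k$ matched with $t_k$. The difference in (4.1) is then zero, and $\varepsilon_k<4R(t_kd_k)$. If $R(t_kd_k)=0$, take $\varepsilon_k=t_k^3$. Then (2.1) gives $V(d_k,\varepsilon_k)\le t_k/2$. In both cases $\varepsilon_k\to0$.

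Let $(\varepsilon_k)$ be given. If $V(d_k,\varepsilon_k)\ge\sqrt{\varepsilon_k}$, take $t_k=\tau(d_k,\varepsilon_k)$. The difference is zero, and (3.6) gives $t_k^2<8\sqrt{\varepsilon_k}$. Otherwise, apply the contrapositive of Corollary 3.4(c) with $c=\sqrt{\varepsilon_k}$ and $\rho^2=8\sqrt{\varepsilon_k}$. It provides $t_k\le\rho$ with $H(t_kd_k)<\sqrt{\varepsilon_k}$, so both quotients are smaller than $\sqrt{\varepsilon_k}$. ∎

Two consequences are immediate. The cluster values of $H(td')$ as $t\downarrow0$ and $d'\to d$ in $S$ are those of $V(d',\varepsilon)$ as $\varepsilon\downarrow0$ and $d'\to d$. Also, for every nonempty $D\subset S$ and every function $Q:D\to\mathbb R$,
$$\limsup_{t\downarrow0}\ \sup_{d\in D}|H(td)-Q(d)|=\limsup_{\varepsilon\downarrow0}\ \sup_{d\in D}|V(d,\varepsilon)-Q(d)|.\tag{4.2}$$

### 4.3. The Hausdorff quotient

Consider now
$$\overline H(t):=\sup_{d\in S}H(td),\qquad \overline V(\varepsilon):=\sup_{d\in S}V(d,\varepsilon)=\frac{\Delta_H(\partial_\varepsilon f(x),\partial f(x))^2}{2\varepsilon}.$$
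By (4.2) with $Q=0$, these functions have the same upper limit $M\in[0,\infty]$ at $0$. Put
$$a:=\liminf_{\varepsilon\downarrow0}\overline V(\varepsilon),\qquad b:=\liminf_{t\downarrow0}\overline H(t).$$

In contrast with the directional case, $a$ and $b$ can differ. The bound $b\le4a$ reflects the classical fact that a quasi-concave function is at least half of its least concave majorant [4, § 5.4]. The next theorem gives the exact relation.

**Theorem 4.3.**

(i) *We have $a\le b$. If $M>0$ and $a<\infty$, then, with the convention $a/\infty=0$,*
$$a\le b\le\frac{4a}{(1+a/M)^2}.\tag{4.3}$$

(ii) *The function $\overline H$ has a limit in $[0,\infty]$ at $0$ if and only if $\overline V$ has one. The limits are then equal.*

(iii) *Every triple $(a,b,M)$ with $0\le a\le M$ and $0<M<\infty$ which satisfies (4.3) occurs for a finite convex function on the Euclidean plane.*

**Proof.** [(i)] By (3.8), $\overline H(t)\le c$ implies $\overline V(ct^2/2)\le c$. Hence $a\le b$.

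For the upper bound, take $\alpha>a$. There are arbitrarily small $\varepsilon_0$ with $\delta(\varepsilon_0)\le\delta_0:=\sqrt{2\alpha\varepsilon_0}$. Write $y=\varepsilon/\varepsilon_0$. Since $\delta$ is nondecreasing and $\delta(\varepsilon)/\varepsilon$ is nonincreasing,
$$\delta(\varepsilon)\le\delta_0\max\{1,y\}.\tag{4.4}$$
If $M=\infty$, set $\theta=0$. Otherwise take $\mu>\max\{\alpha,M\}$ and set $\theta=\alpha/\mu$. We claim that, when $\varepsilon_0$ is small enough,
$$\delta(\varepsilon)\le\delta_0\,\frac{1+y}{1+\theta}\qquad\text{for all }\varepsilon\ge0.\tag{4.5}$$

For $\theta=0$ this follows from (4.4). For $\theta>0$, fix $\bar\varepsilon$ such that $\delta(\varepsilon)\le\sqrt{2\mu\varepsilon}=\delta_0\sqrt{y/\theta}$ for $\varepsilon\le\bar\varepsilon$. The affine function $(1+y)/(1+\theta)$ agrees with both $\max\{1,y\}$ and $\sqrt{y/\theta}$ at $y=\theta$ and at $y=1/\theta$. It dominates the first function between these points, and the second outside them. This proves (4.5) for $\varepsilon\le\bar\varepsilon$. For $\varepsilon>\bar\varepsilon$ and small $\varepsilon_0$,
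$$\delta(\varepsilon)\le\varepsilon\sqrt{2\mu/\bar\varepsilon}\le\frac{\varepsilon\sqrt{2\alpha/\varepsilon_0}}{1+\theta}=\frac{\delta_0\,y}{1+\theta}.$$
The claim follows.

By Lemma 2.1(iii) and (2.2), for every $t>0$,
$$\sup_{d\in S}R(td)=\sup_{\varepsilon\ge0}\{t\,\delta(\varepsilon)-\varepsilon\}.\tag{4.6}$$
Choose $t=(1+\theta)\varepsilon_0/\delta_0$, which tends to $0$ with $\varepsilon_0$. By (4.5), the right side of (4.6) is at most $\varepsilon_0$. Hence $\overline H(t)\le4\alpha/(1+\theta)^2$. Letting $\alpha\downarrow a$, and $\mu\downarrow M$ when $M$ is finite, gives (4.3).

[(ii)] If $a=M$, then $b=M$ because $a\le b\le M$. Conversely, let $b=M$. The case $M=0$ is trivial, and $M=\infty$ forces $a=\infty$ by (4.3). Otherwise (4.3) gives $(M+a)^2\le4aM$, that is, $a=M$.

[(iii)] If $a=M$, take $f=\frac M2\|\cdot\|^2$. Suppose $a<M$. The function $4\theta/(1+\theta)^2$ is increasing on $[0,1]$, so there is $\theta\in[0,a/M]$ with $b=4\theta M/(1+\theta)^2$.

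For $k\ge1$, set $\theta_k=\theta$ if $\theta>0$, and $\theta_k=1/(k+1)$ if $\theta=0$. Starting from a small $s_0=s_1>0$, define
$$s_{k+1}=\theta_ks_k,\qquad \varepsilon_k=\frac{s_k^2}{2M},\qquad r_k(t)=(s_kt-\varepsilon_k)_+\qquad(k\ge1).$$
If $a=0$, let $r_0=0$. Otherwise let $r_0(t)=at^2/2$ for $t\le s_0/a$, continued affinely with slope $s_0$. Then $r_k(t)\le s_kt$ for all $k\ge0$.

For a unit vector $e_k$, the arc $S_k:=\{d\in S:(1+s_k)\langle e_k,d\rangle>1\}$ has length $O(\sqrt{s_k})$. These lengths are summable. If $s_1$ is small enough, we can therefore choose the $e_k$ so that the arcs are pairwise disjoint. Define the finite convex function
$$f(h):=\max\Big\{\|h\|,\ \sup_{k\ge0}\big[\langle e_k,h\rangle+r_k(\langle e_k,h\rangle_+)\big]\Big\}.$$

The term of index $k$ can exceed $\|h\|$ only in the directions of $S_k$. Thus $0\le f(td)-t\le r_k(t)$ for $d\in S_k$, with equality on the right for $d=e_k$. Outside the arcs, $f(td)=t$. At $x=0$ we obtain $f'(0;\cdot)=\|\cdot\|$ and
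$$\overline H(t)=\sup_{k\ge0}\frac{2r_k(t)}{t^2},\qquad \overline V(\varepsilon)=\sup_{k\ge0}\frac{v_{r_k}(\varepsilon)^2}{2\varepsilon}.$$

For small arguments, the index $0$ contributes the constant $a$ to each supremum. We compute the contribution of the other indices.

*Vertical contribution.* We have $v_{r_j}(\varepsilon)=s_j\min\{1,\varepsilon/\varepsilon_j\}$. On $[\varepsilon_{k+1},\varepsilon_k]$ it follows that
$$\sup_{j\ge1}v_{r_j}(\varepsilon)=\max\{s_{k+1},\ s_k\varepsilon/\varepsilon_k\}.$$
The corresponding quotient has maximum $M$, attained at the endpoints. Its minimum is $\theta_kM$, attained at $\varepsilon=\theta_k\varepsilon_k$.

*Horizontal contribution.* The line $s_jt-\varepsilon_j$ is tangent to $Mt^2/2$ at $t_j=s_j/M$. On $[t_{k+1},t_k]$, the function $\sup_{j\ge1}r_j$ is the larger of the two tangents at the endpoints. The corresponding quotient has maximum $M$. Its minimum is $4\theta_kM/(1+\theta_k)^2$, attained at the midpoint.

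So the upper limits equal $M$. The lower limit of $\overline V$ is $\max\{a,\theta M\}=a$, and that of $\overline H$ is $\max\{a,b\}=b$. ∎

## 5. Application to the maximum eigenvalue function

We illustrate the passage from vertical to horizontal information by computing $\overline V$, and $\overline H$ near $0$, for the maximum eigenvalue $\lambda$. The notation is as follows.

- $\mathcal S_n$ is the space of symmetric $n\times n$ matrices, with $A\bullet Z:=\operatorname{tr}AZ$ and the associated Frobenius norm.
- $A\in\mathcal S_n$ is fixed and is not a multiple of the identity.
- $p$ is the multiplicity of $\lambda(A)$, and $\kappa:=1-1/p$.
- $\gamma>0$ is the gap between $\lambda(A)$ and the next distinct eigenvalue.

Recall from [11, Theorem 5.1] that
$$\partial_\varepsilon\lambda(A)=\{Z\succeq0:\ \operatorname{tr}Z=1,\ A\bullet Z\ge\lambda(A)-\varepsilon\}.$$
The proof of [11, Corollary 5.6] gives the local upper growth conditions with constant $4/\gamma$. Related quadratic bounds in the spectral norm can be found in [10] and [5]. For $p=1$, the upper bound in (5.1) below follows from the curvature lemma of [14].

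**Theorem 5.1.** *For $\varepsilon\ge0$ and $\eta:=\min\{1,\varepsilon/\gamma\}$,*
$$\Delta_H(\partial_\varepsilon\lambda(A),\partial\lambda(A))^2=2\eta-\kappa\eta^2.\tag{5.1}$$
*For every $D\in\mathcal S_n$,*
$$\lambda(A+D)\le\lambda(A)+\lambda'(A;D)+\frac{\|D\|^2}{\gamma+\sqrt{\gamma^2+\kappa\|D\|^2}}.\tag{5.2}$$
*For each $t\in(0,\sqrt2\,\gamma]$, equality holds in (5.2) for some $D$ of norm $t$.*

**Proof.** Work in an orthonormal eigenbasis $e_1,\dots,e_n$ of $A$, ordered by decreasing eigenvalues. Split matrices into blocks of sizes $p$ and $n-p$. Then $\partial\lambda(A)$ consists of the matrices $\operatorname{diag}(G,0)$ with $G\succeq0$ and $\operatorname{tr}G=1$.

Let $Z\in\partial_\varepsilon\lambda(A)$ and $m:=\operatorname{tr}Z_{22}$. Since $\lambda(A)-A\bullet Z\ge\gamma m$, we have $m\le\eta$. The matrix $\operatorname{diag}(Z_{11}+\frac mpI,0)$ belongs to $\partial\lambda(A)$, and it is the projection of $Z$ onto the affine space $\{\operatorname{diag}(G,0):\operatorname{tr}G=1\}$. Using $Z_{ij}^2\le Z_{ii}Z_{jj}$, we get
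$$\operatorname{dist}(Z,\partial\lambda(A))^2=\frac{m^2}p+2\|Z_{12}\|^2+\|Z_{22}\|^2\le\frac{m^2}p+2m(1-m)+m^2=2m-\kappa m^2.$$
The last expression is increasing on $[0,1]$. Equality holds with $m=\eta$ for $Z=zz^T$, where $z=\sqrt{1-\eta}\,e_1+\sqrt\eta\,e_{p+1}$, and this $Z$ belongs to $\partial_\varepsilon\lambda(A)$. This proves (5.1).

By (4.6),
$$\max_{\|D\|=t}R(D)=\max_{0\le\eta\le1}\Big\{t\sqrt{2\eta-\kappa\eta^2}-\gamma\eta\Big\}.$$
Put $\sigma:=\sqrt{\gamma^2+\kappa t^2}$ and $L:=t^2/(\gamma+\sigma)$. Then
$$(\gamma\eta+L)^2-t^2(2\eta-\kappa\eta^2)=(\sigma\eta-L)^2.$$
Hence the maximum is at most $L$, which is (5.2). It equals $L$ when $L/\sigma\le1$. This is the case for $t\le\sqrt2\,\gamma$, since $L/\sigma\le t^2/(2\gamma^2)$. ∎

Thus both upper growth conditions hold globally with the constant $1/\gamma$. This constant is the common limit of $\overline H$ and $\overline V$ at $0$, so it cannot be lowered.

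## 6. Conclusion

For a continuous convex function and a regular gauge, the horizontal and vertical quotients differ only by a direction-preserving change of variable, outside the rays on which both vanish. In the quadratic case, this explains the growth equivalences and the equality of directional limits in [11], and it extends them to oscillations, rates of convergence and moving directions.

The change of variable need not send a level $\varepsilon=\text{const}$ to a sphere. For this reason the suprema over all directions can behave differently, and Theorem 4.3 gives the exact range of their lower limits when the common upper limit is finite. We have not treated extended-valued functions or the dependence of the change of variable on the base point $x$.
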